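# Short Probabilistic Certificates Are Easy to Forge and Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work showed that the prediction of a black-box classifier on a random instance can be explained, in polynomial time, by a probabilistic certificate: a set of features that fixes the prediction with high probability. The size of this explanation is polynomial in the average size of the classifier's *exact* certificates. This leaves open whether one can compete with the classifier's *probabilistic* certificates, which can be far shorter.

This paper shows that one cannot. First, any classifier can be given precise certificates of size $k$ at almost all instances by changing a $(3/4)^{k-O(\sqrt k)}$ fraction of its predictions, and the constant $3/4$ is optimal. Second, even when such certificates exist, finding any nontrivial one for a random instance takes $(4/3)^{k-O(\sqrt k)}$ queries. For circuits the task is NP-hard, and approximating the average certificate size is complete for promise-AM. Third, the paper locates the boundary. Hardness persists for certificates of error $2^{-(1-\xi)k}$, for every $\xi>0$, and it disappears below error $2^{-k-1}$.

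## 1 Introduction

Recent work by Blanc, Lange and Tan [5] gave an efficient black-box explainer with guarantees on both size and precision. Its explanations are $\varepsilon$-*certificates*, also known as anchors [18] or relevant sets [24]. These are sets of features that preserve the prediction with probability at least $1-\varepsilon$ when all other features are resampled.

Let $C(f,\varepsilon)$ be the size of a smallest $\varepsilon$-certificate of the classifier $f$, averaged over uniform instances. On most instances, the explainer of [5] returns an $\varepsilon$-certificate of size polynomial in $C(f,0)$. Its analysis rests on Smyth's solution [20] of a conjecture of Tardos [22]: a function with short exact certificates at most instances is close to a shallow decision tree.

The output of this explainer is allowed to err, but its benchmark is not. The quantity $C(f,\varepsilon)$ is defined in [5], where it is also observed that allowing error can shorten a certificate drastically. However, the guarantee covers only the benchmark $C(f,0)$. Two questions thus remain. *Does Smyth's theorem hold for probabilistic certificates? Can an efficient explainer return, on most instances, certificates of size polynomial in $C(f,\varepsilon)$?*

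This paper answers both questions negatively. Its results are the following.

First, short certificates can be forged. Every classifier, including parity on arbitrarily many features, is within distance $(3/4)^{k-O(\sqrt k)}$ of one that has precise certificates of size $k$ at almost all instances.

Second, this distance is optimal. If two classifiers differ on a much smaller fraction of the inputs than $(3/4)^k$, then at almost every instance *all* sets of $k$ features have nearly the same precision under both. The proof uses a sharp entropy inequality.

Third, forged certificates are hard to find. On a random instance, $(4/3)^{k-O(\sqrt k)}$ queries are needed merely to omit one feature while keeping precision $0.51$. The same task is NP-hard when the classifier is a given circuit. Distinguishing average certificate size $n^{\xi}$ from $n/2$, on $n$ features, is complete for promise-AM.

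Fourth, the failure has a threshold at error $2^{-k}$, to first order in the exponent. Exponential query lower bounds and NP-hardness hold even if every instance has a certificate of size $k$ and error $2^{-(1-\xi)k}$. Below error $2^{-k-1}$, Smyth's theorem and the explainer of [5] apply again.

**Related work.** Smallest probabilistic certificates are hard to compute and to approximate for circuits [24] and for decision trees [1, 14], while a relaxed version is tractable for linear models [21]. Exact certificates have been studied with queries [4] and with an NP oracle [3]. The inapproximability results in this literature concern one instance, chosen by the reduction. In [5], they are circumvented by drawing the instance at random and by averaging the benchmark. The lower bounds below hold under both relaxations, so the exactness of the benchmark is also essential.

It is known that explanations can be manipulated by changing a model outside the data distribution [19], and that the choice of features can itself encode the label [12, 23]. Single anchors can also be uninformative about rich model classes [8]. The forgeries below use the first two phenomena. Here, however, the features are independent and uniform, and precision is measured under the true data distribution.

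**Organization.** Section 2 fixes notation. Section 3 constructs the forgeries, and Section 4 proves that their cost is optimal. Section 5 derives the query and complexity bounds. Section 6 gives conditions under which Smyth's theorem survives, and Section 7 concludes.

## 2 Preliminaries

**Classifiers & certificates.** A classifier is a function $f:\{\pm1\}^n\to\{\pm1\}$. The uniform measure is denoted $\mu$, and the distance between $f$ and $g$ is $\mu\{f\ne g\}$. For $t\in\{\pm1\}^n$, the coordinatewise product is $tx$, and $tU=\{tx:x\in U\}$ is a *translate* of $U$.

An instance $x$ and a set $S\subseteq[n]$ define the *cube* $Q(x,S)=\{y:y_S=x_S\}$. A uniform point of this cube is a *completion*. We write $\mathrm{Bin}(M)$ for the number of heads in $M$ fair coin tosses. By Hoeffding's inequality, each of its tails at distance $s$ from $M/2$ has probability at most $e^{-2s^2/M}$.

**Definition 1** ($\varepsilon$-certificate [5, 24]). A set $S$ is an $\varepsilon$-certificate for $f$ at $x$ if
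$$\mathrm{err}_f(x,S):=\Pr_y\,[f(y)\ne f(x)\mid y_S=x_S]\le\varepsilon .$$
The smallest size of such a set is $C(f,x,\varepsilon)$. Its average over $x$ is $C(f,\varepsilon)$, and its maximum is $C_{\max}(f,\varepsilon)$.

**Efficient explanations.** Given $\varepsilon,\delta>0$ and queries to $f$, the algorithm of [5, Theorem 1] runs in time $\mathrm{poly}(n,C(f,0),1/\varepsilon,1/\delta)$. With probability $1-\delta$ over a uniform $x$, it returns an $\varepsilon$-certificate of size $\mathrm{poly}(C(f,0),1/\varepsilon,1/\delta)$.

**Decision trees & parity.** Let $D(f,\alpha)$ be the least depth of a decision tree within distance $\alpha$ of $f$. The parity function $\chi(x)=\prod_i x_i$ is balanced on every cube with a free coordinate. Hence, if $f$ agrees with $\chi$ outside a set $U$, then $D(f,\alpha)=n$ for all $\alpha<1/2-\mu(U)$, and
$$\mathrm{err}_f(x,S)\ge \tfrac12-\mu(U\mid Q(x,S))\qquad\text{for all $x$ and all } S\neq[n].\tag{1}$$

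**Running example.** The following classifier illustrates the constructions.

**Example 1.** Let $n=10^6$ and $s(x)=x_1+\dots+x_{500}$. Put $f(x)=\operatorname{sign}s(x)$ if $|s(x)|>100$, and $f(x)=\chi(x)$ otherwise. The first case has probability at most $2e^{-10}<10^{-4}$. So every decision tree within distance $0.49$ of $f$ has depth $10^6$.

## 3 Forged Certificates

This section constructs small regions of feature space whose labels suffice to give short certificates to the instances outside them.

**Definition 2** (Forging set). A set $U\subseteq\{\pm1\}^n$ is *$(k,\varepsilon,\delta)$-forging* if every classifier $g$ agrees outside $U$ with some classifier $f$ satisfying $\Pr_x[C(f,x,\varepsilon)>k]\le\delta$.

Translations preserve cubes and $\mu$. Therefore, every translate of a forging set is forging with the same parameters.

**Forging with very small error.** For integers $1\le a\le k$, define $\varepsilon(k,a)=\Pr[\mathrm{Bin}(k+a)\le a]$.

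**Proposition 1.** *Let $N=2k+a\le n$ and $c\in\{\pm1\}^N$, and write $x=(u,z)$ with $u\in\{\pm1\}^N$. Suppose that $f(u,z)=\operatorname{sign}\langle c,u\rangle$ whenever $|\langle c,u\rangle|>a$. Then $C_{\max}(f,\varepsilon(k,a))\le k$. Consequently, the set $\{|\langle c,u\rangle|>a\}$ is $(k,\varepsilon(k,a),0)$-forging. Its measure is at most $2e^{-a^2/(6k)}$.*

*Proof.* Let $b=f(x)$. We have $b\langle c,u\rangle\ge-a$, since otherwise the hypothesis would give $f(x)=-b$. So $u$ agrees with $bc$ on at least $(N-a)/2=k$ coordinates. Let $S$ consist of $k$ of them.

In a completion $(u',z')$, the block $u'$ agrees with $bc$ on $k+B$ coordinates, where $B\sim\mathrm{Bin}(k+a)$. Thus $b\langle c,u'\rangle=2B-a$. If $B>a$, this exceeds $a$, and the prediction is $b$. The measure bound follows from Hoeffding's inequality and $N\le3k$. $\square$

The estimate $\sum_{j\le a}\binom{k+a}{j}\le(2ek/a)^a$ gives
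$$\varepsilon(k,a)\le 2^{-k}(ek/a)^a .\tag{2}$$
In particular, for each $\xi>0$ there is $\gamma\in(0,1/4)$ such that
$$\varepsilon(k,a)\le2^{-(1-\xi)k}\qquad\text{whenever }1\le a\le4\gamma k.\tag{3}$$

**Example 2.** Example 1 is the case $k=200$, $a=100$. Every instance has a certificate with 200 features and error at most $e^{-50/3}<10^{-7}$. Yet the classifier agrees with the parity of a million features on more than $99.99\%$ of the inputs.

This refutes the probabilistic version of Smyth's theorem. No function of $k$ bounds the depth.

**Proposition 2.** *Fix $\eta\in(0,1/2)$. For all large $k$ and all $n\ge3k$, there is a classifier $f$ with*
$$C_{\max}\big(f,\,2^{-k+O(\sqrt k\log k)}\big)\le k\qquad\text{and}\qquad D(f,\alpha)=n\ \text{ for all }\alpha<\tfrac12-\eta .$$

*Proof.* For $a=\lceil\sqrt{6k\ln(2/\eta)}\,\rceil$, the forging set of Proposition 1 has measure at most $\eta$. Apply it to $g=\chi$, and use (2). $\square$

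**Forging with very few changes.** For constant error, a smaller forging set is obtained from many centers.

**Proposition 3.** *Fix $\varepsilon\in(0,1/2)$. For $k\ge3$ and $n\ge2k$, there is a $(k,\varepsilon,\eta)$-forging set of measure at most $\eta$, where $\eta=(3/4)^ke^{O(\sqrt k)}$.*

*Proof.* Let $m=\lfloor k/3\rfloor$, $N=5m$ and $a=\lceil\sqrt{m\ln(2/\varepsilon)}\,\rceil$. All sets below depend only on the block $u$ of the first $N$ features.

Put $p=2^{-N}\binom N{2m}$, and draw $\lceil N/p\rceil$ uniform centers in $\{\pm1\}^N$. The probability that some $u$ has no center at Hamming distance exactly $2m$ is at most $2^Ne^{-N}<1$. Fix centers for which this does not happen. Let $W$ be the set of points within distance $m+a$ of a center.

We use the estimates
$$\sum_{j\le m+a}\binom Nj\le4^{m+a}\Big(\frac54\Big)^{5m},\qquad \binom N{2m}\ge\frac1{N+1}\cdot\frac{5^{5m}}{2^{2m}3^{3m}} .$$
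The first follows from $\sum_j\binom Nj4^{-j}=(5/4)^N$. The second holds because $2m$ is the mode of a binomial with parameters $N$ and $2/5$. There are at most $2N/p$ centers, so
$$\mu(W)\le\omega:=2N(N+1)\,4^a\,(3/4)^{3m}.$$

For each $u$, choose a center at distance $2m$. Let $Q_u$ be the cube through $u$ that fixes the $3m$ coordinates where $u$ and this center agree. A completion lies at distance $\mathrm{Bin}(2m)$ from the center. Therefore,
$$\mu(W\mid Q_u)\ge1-e^{-a^2/m}\ge1-\varepsilon/2 .$$

For the other label, take a translate $W'=tW$ and the cubes $Q'_u=tQ_{tu}$. Then $u\in Q'_u$ and $\mu(W'\mid Q'_u)\ge1-\varepsilon/2$. Call $u$ *bad* if either of
$$\mu(W'\mid Q_u)=\mu(tW\mid Q_u),\qquad \mu(W\mid Q'_u)=\mu(tW\mid Q_{tu})$$
exceeds $\varepsilon/2$. For independent uniform $u$ and $t$, the point $tu$ is also independent of $t$. So both quantities have expectation $\mu(W)$. By Markov's inequality, some $t$ makes at most a $4\omega/\varepsilon$ fraction of the points bad. Fix this $t$.

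Given $g$, let $f=+1$ on $W\setminus W'$, let $f=-1$ on $W'\setminus W$, and let $f=g$ elsewhere. If $u$ is not bad, then $f=+1$ on at least a $1-\varepsilon$ fraction of $Q_u$, and $f=-1$ on at least a $1-\varepsilon$ fraction of $Q'_u$. Whatever the value of $f(u,z)$, one of these cubes gives an $\varepsilon$-certificate of size $3m\le k$. The claim follows with $U=W\cup W'$ and $\eta=4\omega/\varepsilon$. $\square$

## 4 Stability Results for Certificates

Changing one cube, of measure $2^{-k}$, forges a certificate for one instance. This section shows that forging certificates for a constant fraction of the instances costs about $(3/4)^k$. The reason is that an explainer can remove only a limited amount of entropy with each feature that it keeps. Entropy is measured in nats, and $h$ is the binary entropy function.

**Proposition 4.** *Let $(x,S)$ have any joint distribution, and let $y$ be a uniform point of $Q(x,S)$. Then*
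$$H(y)\ge H(x)-\ln(4/3)\cdot\mathbb E|S| .$$

*Proof.* Define $\varphi(p)=h(p)-h(p/2)-(1-p)\ln(4/3)$. Its derivative,
$$\varphi'(p)=\ln\frac{4(1-p)}{3\sqrt{p(2-p)}},$$
decreases on $(0,1)$ and vanishes at $p=2/5$. Moreover, $h(2/5)-h(1/5)=\frac35\ln\frac43$, so $\varphi(2/5)=0$. Hence $\varphi\le0$ on $[0,1]$.

Consider first $n=1$. Let $a=\Pr[S\ne\emptyset,\,x=1]$ and $b=\Pr[S\neq\emptyset,\,x=-1]$. By symmetry, assume $a\ge b$. Then $\Pr[y=-1]=(1-a+b)/2$ lies between $(1-a)/2$ and $1/2$, and so $H(y)\ge h((1-a)/2)$. Since $a\le\mathbb E|S|$, it suffices to prove $H(x)-H(y)\le a\ln(4/3)$.

- If $a\ge1/2$, then $\Pr[x=-1]\le1-a\le 1/2$, so $H(x)\le h(1-a)$. The bound follows from $\varphi(1-a)\le0$.
- If $a<1/2$, then $H(x)-H(y)\le\psi(a):=\ln2-h((1-a)/2)$. The function $\psi$ is convex and $\psi(0)=0$. So $\psi(a)\le2a\,\psi(1/2)\le a\ln(4/3)$, where the last step is $\varphi(1/2)\le0$.

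For general $n$, take $r$ uniform and independent of $(x,S)$. Set $y_i=x_i$ for $i\in S$, and $y_i=r_i$ otherwise. Let $V_i=(y_1,\dots,y_{i-1},x_{i+1},\dots,x_n)$. Replacing the coordinates of $x$ by those of $y$, one at a time, gives the telescoping sum
$$H(x)-H(y)=\sum_i\big(H(x_i\mid V_i)-H(y_i\mid V_i)\big).$$
The bit $r_i$ is independent of $(V_i,x_i,S)$. So the case $n=1$ applies conditionally on each value of $V_i$. It bounds the $i$-th term by $\ln(4/3)\Pr[i\in S]$. $\square$

To pass from entropy to measure, we follow the smoothing method of Liu, van Handel and Verdú [16]. For $\rho\in(0,1)$, let $T_\rho F(y)$ be the expectation of $F$ when each coordinate of $y$ is independently kept with probability $\rho$ and resampled otherwise. Borell's reverse hypercontractive inequality [6] implies that, for every nonempty subset $A$ of a Boolean cube,
$$\mathbb E_{y\sim\mu}\ln T_\rho\mathbf 1_A(y)\ge\frac{\ln\mu(A)}{1-\rho^2}.\tag{4}$$

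**Proposition 5.** *Let $U\subseteq\{\pm1\}^n$, $k\ge1$ and $\beta\in(0,1)$. Let $X$ be the set of instances $x$ such that $\mu(U\mid Q(x,S))\ge\beta$ for some $S$ with $|S|\le k$. Then*
$$\mu(X)\le\Lambda\cdot\mu(U),\qquad\text{where }\ \Lambda=\Big(\frac43\Big)^k\,\frac{e^{\sqrt{2k\ln(1/\beta)}}}{\beta}.$$

*Proof.* Assume $X\neq\emptyset$. Draw $x$ uniformly from $X$, choose a set $S(x)$ as in the statement, and let $P$ be the law of a completion. By Proposition 4,
$$\mathrm{KL}(P\,\|\,\mu)\le\ln\frac1{\mu(X)}+k\ln\frac43 .$$
Let $\rho=e^{-s}$ with $s>0$, and let $F=T_\rho\mathbf 1_U$. This function is positive and has mean $\mu(U)$. Jensen's inequality gives
$$\mathbb E_P\ln F\le \mathrm{KL}(P\,\|\,\mu)+\ln\mu(U).$$

For a lower bound, fix one cube $Q=Q(x,S(x))$ and put $L=\ln(1/\beta)$. The noise keeps all coordinates in $S(x)$ with probability at least $\rho^k$. So, on $Q$, we have $F\ge\rho^kF_Q$, where $F_Q$ applies the noise to the free coordinates only. Applying (4) inside $Q$, and using $1/(1-e^{-2s})\le1+1/(2s)$, we get
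$$\mathbb E_{y\in Q}\ln F(y)\ge-ks-\Big(1+\frac1{2s}\Big)L .$$
Since $P$ is a mixture of the uniform laws on these cubes, the same bound holds for $\mathbb E_P\ln F$. Combining the three displays with $s=\sqrt{L/(2k)}$ proves the claim. $\square$

**Proposition 6.**

*(a) Let $f$ and $g$ be at distance $\eta$. For all $x$ outside a set of measure $(1+\Lambda)\eta$, every $S$ with $|S|\le k$ satisfies $|\mathrm{err}_f(x,S)-\mathrm{err}_g(x,S)|<\beta$.*

*(b) Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. For $n\ge2k$, the least measure of a $(k,\varepsilon,\delta)$-forging set is $(3/4)^ke^{\pm O(\sqrt k)}$.*

*Proof.* For (a), take $U=\{f\ne g\}$. If $x\notin U$, the two errors differ by at most $\mu(U\mid Q(x,S))$. Now apply Proposition 5.

For (b), the upper bound is Proposition 3, because its $\eta$ is below $\delta$ for large $k$. Conversely, apply a forging set $U$ to $g=\chi$. By (1), every instance with an $\varepsilon$-certificate of size at most $k$ belongs to $X$, for $\beta=1/2-\varepsilon$. Hence $1-\delta\le\Lambda\mu(U)$. $\square$

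Thus a surrogate model with error $(3/4)^{k+O(\sqrt k)}$ transfers all its size-$k$ explanations to the original model on most instances. In general, a surrogate with error $(3/4)^{k-O(\sqrt k)}$ does not.

## 5 Certificates for Black Boxes & Circuits

Call an output $S$ *$\beta$-nontrivial* if $S\ne[n]$ and $\mathrm{err}_f(x,S)\le1/2-\beta$. This is a very weak requirement: the set must omit one feature and predict slightly better than a coin.

**Black boxes.** A random translation hides a forging set from any explainer that makes few queries.

**Proposition 7.** *Suppose there is a $(k,\varepsilon,\delta)$-forging set of measure $\eta$. For every $\beta>0$ and every randomized explainer making at most $q$ queries, there is a classifier $f$ with $\Pr_x[C(f,x,\varepsilon)>k]\le\delta$ and the following property. On a uniform instance, the output is $\beta$-nontrivial with probability at most $(q+1/\beta)\eta$.*

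*Proof.* Let $U$ be the forging set. For each $t$, let $f_t$ be a classifier obtained by applying $tU$ to $g=\chi$. Fix the instance $x$ and the coins, and run the explainer on $\chi$. This determines at most $q$ query points and an output $S$.

Now draw $t$ uniformly. With probability at least $1-q\eta$, no query point lies in $tU$. In that case, the run on $f_t$ also outputs $S$. By (1), this output can be $\beta$-nontrivial only if $\mu(tU\mid Q(x,S))\ge\beta$. The left side has expectation $\eta$, so this happens with probability at most $\eta/\beta$.

Average over $x$ and the coins, and fix a $t$ that minimizes the success probability. $\square$

Propositions 3 and 1 now give two lower bounds for explainers with constant success probability and constant $\beta$.

- For fixed $\varepsilon\in(0,1/2)$ and $2k\le n\le1.3^k$, they need $(4/3)^{k-O(\sqrt k)}$ queries under the promise $C(f,\varepsilon)\le k+1$. Indeed, the hard classifier has $C(f,\varepsilon)\le k+\eta n$, and $\eta n\le1$ for large $k$.
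- For fixed $\xi>0$ and any $n\ge3k$, they need $2^{\Omega(k)}$ queries under the promise $C_{\max}(f,2^{-(1-\xi)k})\le k$. This follows from (3) with $a=\lceil\gamma k\rceil$.

This settles the second question of the introduction. Suppose that an explainer makes $\mathrm{poly}(n,k)$ queries and, whenever $C(f,\varepsilon)\le k$, returns $0.49$-certificates of size $\mathrm{poly}(k)$ on most instances. Take $n\ge 3k$ to be a polynomial in $k$ that exceeds the size bound. The outputs are then nontrivial, contradicting the second lower bound.

The exponential dependence on $k$ is also sufficient. Draw $M=O(2^kk\beta^{-2}\log(n+1))$ uniform points, and query them and $x$. There are at most $(n+1)^k$ cubes $Q(x,S)$ with $|S|\le k$. By the Chernoff and Hoeffding bounds, with probability $0.99$ each of them receives at least $2^{-k-1}M$ points and has empirical error within $\beta/2$ of its true error. If $C(f,x,\varepsilon)\le k$, the empirically best set is then an $(\varepsilon+\beta)$-certificate.

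**Circuits.** When the classifier is given explicitly, the center $c$ of Proposition 1 can be hidden computationally. We encode an NP witness with a list-decodable code, a technique of Kumar and Sivakumar [15].

We use the following codes [9]. For each fixed $\gamma>0$, there is a polynomial-time map $E:\{0,1\}^m\to\{\pm1\}^N$ with $m\le N=O(m)$. There is also a polynomial-time decoder that, given $u$, lists every $w$ with $\langle E(w),u\rangle\ge\gamma N$.

**Proposition 8.** *Fix $\xi\in(0,1)$. Given a circuit $f$ with $n$ inputs and an integer $k\le n^\xi$, it is NP-hard to distinguish*
$$C_{\max}\big(f,2^{-(1-\xi)k}\big)\le k\qquad\text{from}\qquad f=\chi .$$
*Moreover, suppose that a randomized algorithm, given a circuit of the first kind and a uniform instance, returns a $1/\mathrm{poly}(n)$-nontrivial set with probability $1/\mathrm{poly}(n)$. If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it runs in time $2^{o(k)}\mathrm{poly}(|f|)$, then the randomized exponential time hypothesis fails.*

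*Proof.* Let $\phi$ be a 3-CNF formula with a sufficiently large number $m$ of variables. Take $\gamma$ from (3), and take the code above. Let $a$ be the least integer with $a\ge\gamma N$ and $N-a$ even, and let $k=(N-a)/2$. Then $k\ge N/3$ and $a\le\gamma N+2\le4\gamma k$. Put $n=\max(N,\lceil k^{1/\xi}\rceil)$.

On input $(u,z)$, the circuit decodes $u$ and $-u$. It thereby lists all satisfying assignments $w$ of $\phi$ with $|\langle E(w),u\rangle|>a$. If the list is empty, it outputs $\chi(u,z)$. Otherwise, it outputs $\operatorname{sign}\langle E(w),u\rangle$ for the lexicographically first $w$ in the list.

If $\phi$ is unsatisfiable, then $f=\chi$. Otherwise, let $w^*$ be the lexicographically first of all its satisfying assignments. Whenever $|\langle E(w^*),u\rangle|>a$, this assignment is listed and comes first. So Proposition 1 applies with $c=E(w^*)$, and (3) bounds the error.

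For the search claim, run the algorithm, with a clock, on a uniform $x$. Draw a completion $y$ of its output, and accept if $f(y)\ne\chi(y)$. Unsatisfiable formulas are never accepted. By (1), satisfiable formulas are accepted with probability $1/\mathrm{poly}(n)$, which repetition amplifies. Both conclusions follow, since $k=O(m)$ and $n=\mathrm{poly}(m)$. $\square$

Letting part of the instance serve as the coins of a verifier gives the exact complexity of the approximation problem. The proof is in the supplementary material.

**Proposition 9.** *Fix $\xi\in(0,1)$. Given a circuit $f$ with a sufficiently large number $n$ of inputs, distinguishing $C(f,1/4)\le n^\xi$ from $C(f,1/3)\ge n/2$ is complete for promise-AM.*

## 6 When Certificates Imply Shallow Trees

This section gives two conditions that exclude forgery. Both use the following form of Smyth's theorem [20]. A derivation with these constants is in the supplementary material.

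**Proposition 10.** *Let $A_+$ and $A_-$ be unions of cubes that each fix at most $k\ge1$ features, and let $\eta\in(0,1]$. If*
$$\Pr_x\big[x\notin A_{f(x)}\ \text{ or }\ x\in A_{-f(x)}\big]\le\eta,$$
*then $D(f,4\sqrt\eta)\le k^2/\eta^{3/2}$.*

**Error below the threshold.** The error exponent in Propositions 2 and 8 is optimal to first order.

**Proposition 11.** *Let $\varepsilon<2^{-k-1}$. If $C_{\max}(f,\varepsilon)\le k$, then $C_{\max}(f,0)\le k$. If $\Pr_x[C(f,x,\varepsilon)>k]\le\eta$, then $D(f,4\sqrt\eta)\le k^2/\eta^{3/2}$.*

*Proof.* Let $Q$ and $Q'$ be the cubes of two $\varepsilon$-certificates of size at most $k$, for the labels $+1$ and $-1$ respectively. Suppose that $I=Q\cap Q'$ is nonempty. Then $\mu(Q),\mu(Q')\le2^k\mu(I)$.

The *joint* probability of lying in a cube and having the wrong label cannot increase when more features are fixed [11, Proposition 2]. Therefore,
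$$\mu(I)\le\mu(Q\cap\{f=-1\})+\mu(Q'\cap\{f=1\})\le2^{k+1}\varepsilon\,\mu(I)<\mu(I).$$
This is a contradiction, so such cubes are disjoint when their labels differ.

If every instance lies in such a cube of its own label, no cube contains an instance of the opposite label. This proves the first claim. For the second, apply Proposition 10 to the unions of the cubes of each label. $\square$

In the first case, the theorem of [5] applies verbatim. In the second, we obtain a bound on $D$, which is the property of $f$ that its analysis uses.

**Completions that cover feature space.** In Example 2, almost all completions fall in a region of measure below $10^{-4}$. The next result shows that, for classifiers far from shallow trees, completions must largely avoid a substantial part of feature space. The case of exactly uniform completions is close to the partition-bound theorem of Harsha, Jain and Radhakrishnan [10].

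**Proposition 12.** *Let $x$ be uniform, let $S$ be a random set of at most $k$ features that may depend on $x$, and let $y$ be a completion. Let $Z$ be the density of $y$ with respect to $\mu$. Suppose that, for some $\tau>0$ and $\eta\in(0,1/3]$,*
$$\mu\{Z<\tau\}\le\eta\qquad\text{and}\qquad\Pr[f(y)\ne f(x)]\le\frac{\tau\eta}{\ln(1/\eta)} .$$
*Then $D(f,7\sqrt\eta)\le k^2/\eta^{3/2}$.*

*Proof.* For a cube $Q$ and a label $b$, let $w(Q,b)=\Pr[Q(x,S)=Q,\ f(x)=b]/\mu(Q)$. Put $Z_b=\sum_Qw(Q,b)\mathbf 1_Q$. Then
$$Z=Z_++Z_-,\qquad \mathbb E_{v\sim\mu}Z_{-f(v)}(v)=\Pr[f(y)\ne f(x)].$$

Let $\lambda=\ln(1/\eta)/\tau$. Independently for each pair $(Q,b)$, include $Q$ in $A_b$ with probability $1-e^{-\lambda w(Q,b)}$. A point $v$ lies in neither union with probability $e^{-\lambda Z(v)}$. It lies in $A_{-f(v)}$ with probability at most $\lambda Z_{-f(v)}(v)$. Averaged over $v$, these two terms are at most $2\eta$ and $\eta$. So some choice of the unions satisfies Proposition 10 with $3\eta$ in place of $\eta$. $\square$

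## 7 Conclusions

Efficient explainers can compete with a classifier's exact certificates on random instances [5]. This paper shows that they cannot compete with its probabilistic certificates, and that such certificates do not imply a shallow approximating tree. Any classifier acquires them after a change on about a $(3/4)^k$ fraction of its inputs, and for parity no substantially smaller change suffices. The negative results extend to error $2^{-(1-\xi)k}$ and fail below error $2^{-k-1}$.

Two quantitative gaps remain. The base of the exponential query complexity is only shown to lie between $4/3$ and $2$. The threshold for $\log_2(1/\varepsilon)$ in Smyth's theorem is located up to an additive $O(\sqrt k\log k)$.

## References

[1] M. Arenas, P. Barceló, M. Romero, and B. Subercaseaux. On computing probabilistic explanations for decision trees. In *NeurIPS*, 2022.

[2] L. Babai and S. Moran. Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *J. Comput. Syst. Sci.*, 36, 1988.

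[3] G. Blanc, C. Koch, J. Lange, C. Strassle, and L.-Y. Tan. Certification with an NP oracle. In *ITCS*, 2023.

[4] G. Blanc, C. Koch, J. Lange, and L.-Y. Tan. The query complexity of certification. In *STOC*, 2022.

[5] G. Blanc, J. Lange, and L.-Y. Tan. Provably efficient, succinct, and precise explanations. In *NeurIPS*, 2021.

[6] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

[7] M. Fürer, O. Goldreich, Y. Mansour, M. Sipser, and S. Zachos. On completeness and soundness in interactive proof systems. *Advances in Computing Research*, 5, 1989.

[8] E. Günther, B. Szabados, R. Bhattacharjee, S. Bordt, and U. von Luxburg. When are local post-hoc explanations informative? *CoRR*, abs/2508.11441, 2025.

[9] V. Guruswami, J. Håstad, M. Sudan, and D. Zuckerman. Combinatorial bounds for list decoding. *IEEE Trans. Inf. Theory*, 48, 2002.

[10] P. Harsha, R. Jain, and J. Radhakrishnan. Partition bound is quadratically tight for product distributions. In *ICALP*, 2016.

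[11] Y. Izza, A. Ignatiev, N. Narodytska, M. C. Cooper, and J. Marques-Silva. Efficient explanations with relevant sets. *CoRR*, abs/2106.00546, 2021.

[12] N. Jethani, M. Sudarshan, Y. Aphinyanaphongs, and R. Ranganath. Have we learned to explain? How interpretability methods can learn to encode predictions in their interpretations. In *AISTATS*, 2021.

[13] J. Kahn, M. Saks, and C. Smyth. The dual BKR inequality and Rudich's conjecture. *Combin. Probab. Comput.*, 20, 2011.

[14] A. Kozachinskiy. Inapproximability of sufficient reasons for decision trees. *CoRR*, abs/2304.02781, 2023.

[15] R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. In *CCC*, 1999.

[16] J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2, 2019.

[17] E. Mossel and C. Umans. On the complexity of approximating the VC dimension. *J. Comput. Syst. Sci.*, 65, 2002.

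[18] M. T. Ribeiro, S. Singh, and C. Guestrin. Anchors: high-precision model-agnostic explanations. In *AAAI*, 2018.

[19] D. Slack, S. Hilgard, E. Jia, S. Singh, and H. Lakkaraju. Fooling LIME and SHAP: adversarial attacks on post hoc explanation methods. In *AIES*, 2020.

[20] C. Smyth. Reimer's inequality and Tardos' conjecture. In *STOC*, 2002.

[21] B. Subercaseaux, M. Arenas, and K. S. Meel. Probabilistic explanations for linear models. In *AAAI*, 2025.

[22] G. Tardos. Query complexity, or why is it difficult to separate $\mathrm{NP}^A\cap\mathrm{coNP}^A$ from $\mathrm P^A$ by random oracles $A$? *Combinatorica*, 9, 1989.

[23] S. Wäldchen. Hardness of deceptive certificate selection. *CoRR*, abs/2306.04505, 2023.

[24] S. Wäldchen, J. Macdonald, S. Hauch, and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *J. Artif. Intell. Res.*, 70, 2021.

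[25] D. Zuckerman. Randomness-optimal oblivious sampling. *Random Struct. Algorithms*, 11, 1997.

## Supplementary Material

### Proofs

**Approximating the average certificate size.**

*Proof of Proposition 9.* For membership, assume $n^\xi\le n/8$. Arthur sends a large constant number of uniform instances, and Merlin returns a set for each. Arthur estimates the error of each set by sampling. He accepts if every estimate is at most $7/24$ and the mean size is at most $n/4$.

With probability $0.9$, all estimates are within $1/25$ of the true errors, and the sample means of $C(f,x,1/4)$ and $C(f,x,1/3)$ are within $n/8$ of their expectations. On this event, smallest $1/4$-certificates are accepted in the first case, and any reply is rejected in the second. Constant-round public-coin protocols collapse to AM [2].

For hardness, take any problem in promise-AM. It has a protocol with perfect completeness and soundness $1/2$ [7], using $\ell$ coins. As in [17], we first make the bad coin sequences very sparse.

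By [25], for some $R=O(\ell)$ there is a polynomial-time extractor from $R$ bits to $\ell$ bits, with seed length $O(\log R)$ and error $1/4$ on sources of min-entropy $R/16$. We may assume $R\ge64$. Let $V(r,w)$ state that $w$ lists an accepted reply to the extractor's output on $r$ for every seed. Let $B=\{r:\exists w\ V(r,w)\}$.

On yes-inputs, $B$ contains every $r$. On no-inputs, $|B|<2^{R/16}$. Otherwise, the extractor would map the uniform distribution on $B$ into a set of measure at most $1/2$.

Define $f(r,u,z)$ as in Proposition 8, with $V(r,\cdot)$ in place of $\phi$ and with default value $\chi(r,u,z)$. Pad the witness so that $\varepsilon(k,a)\le1/4$. Pad $z$ so that $R+k\le n^\xi$ and $z$ has at least $2n/3$ coordinates. On yes-inputs, fixing $r$ and applying Proposition 1 gives $C_{\max}(f,1/4)\le R+k$.

On no-inputs, call $r$ *far* if its Hamming distance from $B$ exceeds $R/8$. A uniform $r$ fails to be far with probability at most $2^{R/16}e^{-9R/32}\le1/4$. Let $r$ be far, and let $S$ omit a coordinate of $z$.

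- If $S$ leaves at most $R/8$ coordinates of $r$ free, no completion has $r'\in B$.
- Otherwise, $r'\in B$ has probability at most $2^{R/16-R/8}\le1/16$.

Conditioned on $r'\notin B$, the prediction is a parity with a free coordinate. So the error of $S$ is at least $15/32>1/3$. Every $1/3$-certificate at such an instance therefore contains all of $z$, and $C(f,1/3)\ge\frac34\cdot\frac{2n}3=\frac n2$. $\square$

**From cubes to trees.**

*Proof of Proposition 10.* We use the dual BKR inequality [13]. Let $A$ and $A'$ be subsets of a Boolean cube, and let $x,x'$ be independent uniform points. The probability that there are disjoint sets $S,S'$ with $Q(x,S)\subseteq A$ and $Q(x',S')\subseteq A'$ is at most $\mu(A\cap A')$.

Let $G=\{x:x\in A_{f(x)}\}$. By hypothesis, $\mu(G)\ge1-\eta$ and $\mu(A_+\cap A_-)\le\eta$. For $x\in G$, choose $S(x)$ of size at most $k$ with $Q(x,S(x))\subseteq A_{f(x)}$. Put $S(x)=\emptyset$ for $x\notin G$.

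Build a tree as follows, identifying each node $v$ with its cube. Let $d_i(v)=\Pr[i\in S(x)\mid x\in v]$. If some unqueried $i$ has $d_i(v)\ge\eta/k$, query it. Otherwise, make $v$ a leaf. Writing $i(v)$ for the queried feature,
$$k\ge\mathbb E|S(x)|\ge\sum_{v\text{ internal}}\mu(v)\,d_{i(v)}(v)\ge\frac\eta k\,\mathbb E[\text{depth}].$$
So the expected depth is at most $k^2/\eta$.

At a leaf $v$, let $p_b=\Pr[x\in G,\ f(x)=b\mid x\in v]$. For independent uniform $x,x'\in v$, the sets $S(x)$ and $S(x')$ share an unqueried feature with probability at most $\sum_{i\text{ unqueried}}d_i(v)^2\le\eta$. The dual BKR inequality inside $v$ therefore gives
$$p_+p_-\le\eta+\mu(A_+\cap A_-\mid v).$$

Label each leaf with the $b$ that maximizes $p_b$. Since $\min(p_+,p_-)\le\sqrt{p_+p_-}$, Jensen's inequality bounds the total error by $\eta+\sqrt{2\eta}$. Truncating at depth $k^2/\eta^{3/2}$ adds at most $\sqrt\eta$, by Markov's inequality. The resulting error is at most $4\sqrt\eta$. $\square$
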